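# Optimal Width of Higher-Order Tensor RNNs with Piecewise-Polynomial Activations on Long-Delay Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate the Higher-Order Tensor RNN (HOT-RNN) of Yu et al. can become when its number of lags is unrestricted. The task comes from delay dynamics: read an arbitrary sequence in $[0,1]^d$ and output, at every step, a $C^k$ function of the input seen $\tau$ steps earlier. For continuous piecewise-polynomial activations such as ReLU, we prove that $H$ hidden units of order $P$ incur worst-case error at least $c(CP)^{-kH/d}$, whatever the lags, rank, weights and delay.

For nonconstant activations, we match this bound up to a constant in the exponent once the delay and lags are exponentially long. Rank one gives error $e^{-\Theta(H)}$ at every fixed $P\ge2$, and unrestricted rank gives $P^{-\Theta(H)}$. For scalar series and unrestricted rank, the optimal error is $P^{-(1+o(1))kH}$ as $H,P\to\infty$. At fixed order, bounded lags or a bounded delay allow only polynomial decay in $H$. For logistic units with $O(\log(1/\varepsilon))$ bits of precision, fixed $P\ge3$ and unrestricted rank, we determine the width needed for error $\varepsilon$ up to a factor $\log\log(1/\varepsilon)$.

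## 1. Introduction

Many systems react to their own past only after a long wait. Blood cell regulation and optical feedback are standard examples. A forecaster for such a system must both remember old observations and apply a nonlinear law to them.

Yu, Zheng, Anandkumar and Yue (2017) designed HOT-RNN to meet these two needs. Its cell reads $L$ past hidden states and combines them through a tensor train of order $P$ and rank $r$. Their approximation theorem treats one cell as a feedforward network and states an error bound of order
$$H^{-1}\big(r^{-(k-1)}+P^{-k}\big)$$
for targets of smoothness $k$. The recurrence plays no part in that analysis. This leaves a basic question: how much can the running network gain from its lags, and where does the gain stop?

In this work we answer the question for delayed targets. Long lags move the width $H$ into the exponent of the error, because consecutive time steps can share their computation. An algebraic count shows that they can do no more. Our contributions are the following.

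- We prove a lower bound $c(CP)^{-kH/d}$ for piecewise-polynomial activations. It does not depend on the lags, rank, weights or delay.
- We construct rank-one, order-two networks with error $\varepsilon$ and $O(\log(1/\varepsilon))$ units, when the delay is at least a fixed power of $1/\varepsilon$. With unrestricted rank, order $P$ divides this width by $\log P$. For scalar series and large $P$ we also match the leading constant.
- We show that, at fixed order, these rates require long lags and a long delay. We also give nearly matching width bounds for logistic units at finite precision.

The saving is in hidden units. The number of weights grows with the lags.

## 2. Related Work

**Recurrent neural networks.** Soltani and Jiang (2016) feed several past states linearly into the cell, which is the case $P=1$. Erichson et al. (2022) prove universality for RNNs with delays. Hanson and Raginsky (2019) and Jiao et al. (2024) give quantitative rates for temporal convolutional and recurrent networks. For targets of finite smoothness these rates are polynomial in the network size.

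A recurrent network of fixed size can reach any accuracy if it spends many steps on one input (Abadie et al., 2026). A single neuron with modulated delay loops can emulate a deep network in the same way (Stelzer et al., 2021). Our networks must accept a new input and return a new output at every step.

**Lower bounds for neural networks.** Oscillation counting (Telgarsky, 2016) and VC dimension (Goldberg and Jerrum, 1995) bound the unrolled network. Both bounds weaken as the delay grows. We remove the delay by counting solutions for many inputs simultaneously. The counting method is Strassen's (1973) degree bound, which Ben-Or (1983) adapted to real computation with branching.

**Algebraic and convolutional methods.** Saving work by evaluating one function on many inputs goes back to Uhlig (1974) and Paul (1976). We use fast multipoint evaluation (Borodin and Moenck, 1974) in its transposed form (Bostan et al., 2003).

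The closest architectural result is that of Arora et al. (2023), who simulate arithmetic circuits by gated convolutions with polylogarithmic overhead. To meet our lower bound, the overhead per level must be constant, and asymptotically one for the sharp exponent. We know of no earlier matching width bounds for this task.

## 3. Higher-Order Tensor RNNs with Long Lags

**The model.** A HOT-RNN has hidden states $h_t\in\mathbb R^H$ and computes
$$
h_t=\phi\big(Wx_t+q(s_{t-1})\big),\qquad s_{t-1}=(1,h_{t-1},\dots,h_{t-L}),\qquad y_t=Vh_t+b. \tag{1}
$$
Each coordinate of $q$ is a tensor train $q_\alpha(s)=A^1_\alpha(s)\cdots A^P_\alpha(s)$. The factors are matrices with entries linear in $s$ and inner dimensions at most $r$. The initial states are parameters and do not depend on the input.

For $P=2$ and $r=1$, each $q_\alpha$ is a product of two affine functions of the past states. Every model with $P\ge2$ contains this one. We write $r=\infty$ for unrestricted rank, in which case $q_\alpha$ is any polynomial of degree at most $P$.

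**Forecasting delay dynamics.** Consider $x_{t+1}=f(x_{t-\tau})+\xi_t$, where $\xi_t$ is an unpredictable forcing. At time $t$ the forecaster should output $f(x_{t-\tau})$. We therefore define its *error* as
$$\sup_{x_0,x_1,\ldots\in[0,1]^d}\ \sup_{t\ge0}\ \|y_{t+\tau}-f(x_t)\|_\infty .$$

Fix integers $d,k\ge1$. Let $\mathcal F_k$ consist of the $C^k$ maps $f:[0,1]^d\to\mathbb R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by one. Let $\mathcal E(H,P,r,L,\tau)$ be the supremum over $f\in\mathcal F_k$ of the infimum of the error over networks. Put
$$E(H,P,r)=\inf_{L,\tau}\mathcal E(H,P,r,L,\tau).$$

**Activations.** We call $\phi$ *regular* if it has a nonzero derivative at some point. A *piecewise-polynomial* activation is continuous and has finitely many polynomial pieces $\phi_j$. For such an activation we set
$$\Delta=\sum_j\max\{1,\deg\phi_j\}.$$
Thus $\Delta=2$ for ReLU and $\Delta=3$ for the hard sigmoid. Every nonconstant piecewise polynomial is regular, and so is the logistic function.

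Unless stated otherwise, positive constants $c,C$ depend only on $d,k,\phi$.

## 4. Approximation Theorem for Long Lags

The following theorem gives the accuracy that lags make available.

**Theorem 1.** *Let $\phi$ be regular, $f\in\mathcal F_k$ and $0<\varepsilon\le1/2$. In each case below, for every delay in the stated range, there is a network with $L\le2\tau$ and the stated width and error.*

*(a) For $P=2$, $r=1$ and $\tau\ge\varepsilon^{-C}$: width $H\le C\log(1/\varepsilon)$ and error at most $\varepsilon$.*

*(b) For $P\ge2$, $r=\infty$ and $\tau\ge(P/\varepsilon)^C$: width $H\le C\big(1+\log(1/\varepsilon)/\log P\big)$ and error at most $\varepsilon$.*

*(c) For $d=1$, $r=\infty$, and integers $J,s\ge1$, $\rho\ge2$ with $s(\rho-1)\le P-2$: width $H=J+\lceil J/s\rceil+4$ and error at most $C\rho^{-kJ}$, provided $\tau\ge H\rho^J$.*

*(d) For $P\ge2$, $r=\infty$ and $\tau\ge J\ge1$: width $H=d(J+1)$ and error at most $C(H/P)^{kJ}$.*

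**Remarks:** Part (a) gives exponential decay in $H$ with the smallest nonlinear tensor train. Parts (c) and (d) are the cases in which we match the lower bound's exponent exactly. These constructions use exact arithmetic and possibly very large weights. Section 6 gives one that needs neither.

*Proof sketch*: Appendix A.1 contains the complete argument. We collect $n$ consecutive inputs and evaluate a polynomial of degree below $n$ at all of them with a product tree. Each level of the tree produces $n$ numbers, which is what one unit produces in $n$ steps. The lags hold these numbers until they are needed.

For rank one, we express each level through a bounded number of time-invariant filters and pointwise products. For large order, we use a tree of large radix and descend several levels in one operation, which makes the descent negligible. A superposition formula reduces several variables to one.

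## 5. Error Lower Bound for HOT-RNNs

We now show that more lags, a longer delay or a larger rank cannot improve these rates.

**Theorem 2 (Error Lower Bound).** *Let $\phi$ be piecewise polynomial, $H\ge d$ and $P\ge1$. There is an $f\in\mathcal F_k$, mapping the cube into itself, on which every network (1) has error at least*
$$\tfrac12(2\pi)^{-k}\big(\Delta^{H}P^{H-d}\big)^{-k/d},$$
*for every rank, number of lags and delay.*

*Proof*: We use two classical theorems.

- *Poincaré–Miranda.* Suppose a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has its $i$-th component positive on one face orthogonal to the $i$-th axis and negative on the other, for every $i$. Then it has a zero in the interior.
- *Bézout.* A square polynomial system with degrees at most $\delta_1,\dots,\delta_N\ge1$ has at most $\prod_i\delta_i$ nondegenerate solutions, meaning solutions with invertible Jacobian.

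Put $X=(\Delta^HP^{H-d})^{1/d}$, $m=\lfloor X\rfloor+1\le2X$ and $a=\frac12(\pi m)^{-k}$. Define
$$f_i(x)=\tfrac12+a\cos(\pi m x_i),\qquad i=1,\dots,d.$$
This map belongs to $\mathcal F_k$. Suppose that a network has error $\varepsilon<a$.

*Many solutions.* Fix $T\ge1$ and set $x_t=0$ for $t\ge T$. The network defines a continuous map
$$Y(x_0,\dots,x_{T-1})=(y_\tau,\dots,y_{\tau+T-1}).$$
Let $v\in\mathbb R^{dT}$ have all coordinates at distance less than $a-\varepsilon$ from $1/2$. Divide $[0,1]^{dT}$ into boxes of side $1/m$. On the face $x_{t,i}=j/m$, the component $Y_{t,i}-v_{t,i}$ has sign $(-1)^j$. Hence $Y=v$ has at least $m^{dT}$ distinct solutions.

*Few solutions.* A *pattern* $\omega$ assigns a polynomial piece to each of the $H(T+\tau)$ activations at times $0,\dots,T+\tau-1$. Using those pieces in place of $\phi$ gives a polynomial map $Y_\omega$ on $\mathbb R^{dT}$. Every solution of $Y=v$ solves $Y_\omega=v$ for some $\omega$. By Sard's theorem we may choose $v$ to be a regular value of every $Y_\omega$.

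Write $Y_\omega=v$ as a square system in the unknowns $(x,u,h)$:
$$
u_t=Wx_t+q(s_{t-1}),\qquad h_{t,\alpha}=\phi_{\omega(t,\alpha)}(u_{t,\alpha}),\qquad Vh_{t+\tau}+b=v_t. \tag{2}
$$
The first two groups have $0\le t<T+\tau$, and the third has $0\le t<T$. The first two groups are triangular in $(u,h)$ with unit diagonal. The Jacobian determinant of (2) at a solution is therefore $\pm\det DY_\omega$, so every real solution is nondegenerate.

For $t<T$, the unknown $x_t$ occurs only through $Wx_t$. Since solutions exist, nondegeneracy forces $W$ to have rank $d$. Apply to the first group at time $t$ an invertible matrix that takes $W$ to $\binom{I_d}{0}$. Then $d$ equations express $x_t$ in terms of the other unknowns, and $x_t$ occurs nowhere else. Deleting these equations and $x_t$ preserves the number of solutions and their nondegeneracy.

The first group now has $(H-d)T+H\tau$ equations of degree at most $P$. The third group is linear. Apply Bézout's theorem and sum over patterns. The products of the degrees in the second group sum to $\Delta^{H(T+\tau)}$, so
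$$m^{dT}\le P^{(H-d)T+H\tau}\,\Delta^{H(T+\tau)}. \tag{3}$$
Take $T$-th roots and let $T\to\infty$. This gives $m\le X$, a contradiction. The error is therefore at least $a\ge\frac12(2\pi X)^{-k}$. ∎

**Remarks:** The count also covers noise-free sequence-to-sequence forecasting. There the encoder reads an arbitrary window $x_0,\dots,x_\tau$, and the decoder predicts the next $\tau+1$ states while feeding back its outputs. Fed-back inputs are affine in earlier hidden states, so (3) holds with $T=\tau+1$ whenever the error is below $a$. Choosing $m$ accordingly gives the lower bound $c(\Delta P)^{-2kH/d}$.

Together, the two theorems determine the optimal rates.

**Corollary 3 (Optimal Rates).** *Let $\phi$ be nonconstant and piecewise polynomial.*

*(i) For fixed $P\ge2$ and $r\ge1$, $E(H,P,r)=e^{-\Theta(H)}$ as $H\to\infty$.*

*(ii) For $H\ge C$, $E(H,P,\infty)=P^{-\Theta(H)}$, uniformly in $P\ge2$.*

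*(iii) For $d=1$, $E(H,P,\infty)=P^{-(1+o(1))kH}$ as $\min\{H,P\}\to\infty$.*

*(iv) For a fixed multiple $H\ge2d$ of $d$, $E(H,P,\infty)=\Theta\big(P^{-k(H-d)/d}\big)$ as $P\to\infty$.*

*Proof*: Theorem 2 gives all four lower bounds. The upper bounds are the four parts of Theorem 1. For (iii), take
$$s=\lceil\ln P\rceil,\qquad \rho=1+\Big\lfloor\frac{P-2}{s}\Big\rfloor,\qquad J=\Big\lfloor\frac{s(H-4)}{s+1}\Big\rfloor .$$
Then $J+\lceil J/s\rceil+4\le H$ and $J\log\rho=(1-o(1))H\log P$. ∎

At fixed order, exponential decay in $H$ requires exponentially long lags and delay.

**Proposition 4 (Short Lags or Delay).** *For piecewise-polynomial $\phi$,*
$$\mathcal E(H,P,r,L,\tau)\ge c\,\big(2H\min\{\tau+1,L\}\big)^{-CP}.$$

*Proof*: Goldberg and Jerrum (1995) prove that a class of classifiers with $w$ real parameters, evaluated by $z$ arithmetic operations and comparisons, has VC dimension $O(wz)$.

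Set all inputs except $x_0$ to zero. The first coordinate of $y_\tau$ is computed through $\nu=H(\tau+1)$ activations. Each is applied to a polynomial of degree at most $P$ in at most $\nu+d$ variables. The signs of these outputs thus form a class of VC dimension at most $(2\nu)^{CP}$.

Disjoint smooth bumps give targets in $\mathcal F_k$ whose first coordinate takes arbitrary values $\pm cm^{-k}$ at $m^d$ grid points. If $m^d$ exceeds the VC dimension, some sign pattern is missed. Hence $\mathcal E\ge c(2\nu)^{-CP}$.

If $d\tau\le HL$, then $2\nu\le(2H\min\{\tau+1,L\})^2$ and we are done. Otherwise take $f(x)=x$. The $HL$ numbers stored after reading $x_0,\dots,x_{\tau-1}$ depend continuously on these inputs. By the Borsuk–Ulam theorem, two antipodal boundary points of $[0,1]^{d\tau}$ produce the same stored numbers. With equal later inputs they produce equal later outputs, although one target coordinate differs by one. The error is at least $1/2$. ∎

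## 6. Finite-Precision Bounds for Logistic Units

The logistic function $\sigma(u)=1/(1+e^{-u})$ is not piecewise polynomial, but the lower bound survives when hidden states have finite precision. Define the *$\eta$-robust error* by also taking the supremum over perturbations of size at most $\eta$, added to every hidden unit at every step $t\ge0$.

**Theorem 5.** *Let $\phi=\sigma$.*

*(a) For $H\ge d$, $P\ge1$ and $0<\eta\le1/4$, some $f\in\mathcal F_k$ forces $\eta$-robust error at least $c\big(CP\log^2(1/\eta)\big)^{-kH/d}$, for all $r,L,\tau$.*

*(b) For $P\ge3$, $r=\infty$, $f\in\mathcal F_k$, $0<\varepsilon\le1/2$ and $\tau\ge\varepsilon^{-C}$, there is a network with $H\le C\log(1/\varepsilon)$, $L\le2\tau$ and weights bounded by $\varepsilon^{-C}$ whose $\varepsilon^C$-robust error is at most $\varepsilon$.*

**Remarks:** At fixed $P\ge3$ and precision $\eta=\varepsilon^C$, the optimal width therefore lies between $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ and $O(\log(1/\varepsilon))$.

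*Proof*: For (a), put $R=\ln(2/\eta)$. The function $\sigma$ is analytic and bounded by one on the strip $|\operatorname{Im}u|\le\pi/2$. Bernstein's theorem on analytic approximation, with ellipse parameter $1+1/R$, gives a polynomial of degree $D$ within $2R(1+1/R)^{-D}$ of $\sigma$ on $[-R,R]$. This is at most $\eta/2$ for some $D=O(\log^2(1/\eta))$.

Extend the polynomial by its endpoint values. The resulting activation is within $\eta$ of $\sigma$ everywhere and has $\Delta\le D+2$. Using it in place of $\sigma$ is an admissible perturbation, so Theorem 2 applies. Part (b) is proved in Appendix A.2. ∎

## 7. Discussion

For delayed smooth targets and piecewise-polynomial activations, the three resources of HOT-RNN have distinct effects. Long lags change polynomial decay in the width into exponential decay. Order reduces the required width by at most a factor of order $\log P$. At fixed order, rank changes it by at most a constant factor.

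Three questions remain open. We do not know the exact exponent for small $P$, or for $d\ge2$ and general $H$. We do not know whether bounded rank can gain the factor $\log P$. Finally, our logistic lower bound does not cover exact arithmetic. All results here concern representation, and we make no claim that training finds these networks.

## Appendix A.

### A.1 Proof of the Approximation Theorem

We use Jackson's theorem in two forms (Timan, 1963). Every $f\in\mathcal F_k$ is within $Cn^{-k}$ of a polynomial map of degree below $n$ in each variable. Every $\Lambda$-Lipschitz function on $[-1,2]$ is within $C\Lambda/n$ of a polynomial of degree below $n$.

An *ideal network* has the identity activation and runs over all $t\in\mathbb Z$, with $x_t=0$ for $t<0$. It may contain one *clock* unit $c_t=\mathbf 1[t\equiv0\bmod N]$. We require that, after the clock values are substituted, all chains of dependence among the other hidden values have bounded length. The values at negative times serve as initial states. Every $N$-periodic sequence is a linear function of the last $N$ clock values.

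**Lemma 6 (Activation Transfer).** *For regular $\phi$, an ideal network can be approximated arbitrarily well, uniformly over time and inputs, by a network with activation $\phi$, unrestricted rank and the same $H,P,L$. If each ideal update is affine, or is the square of an affine function of past states, then order two and rank one suffice.*

*Proof*: Choose $u',u''$ with $\phi(u')\ne\phi(u'')$, and an affine map $\ell$ that takes these two values to $u',u''$. The update $h_t=\phi(\ell(h_{t-N}))$ reproduces the clock exactly, up to affine decoding.

Let $\phi'(u_0)\ne0$. Store every other ideal value $v$ as $h=\phi(u_0+\delta v)$. Wherever that value is read, substitute the affine decoding
$$\frac{h-\phi(u_0)}{\delta\,\phi'(u_0)}.$$
As $\delta\to0$, this tends to $v$ uniformly on bounded sets. After clock substitution there are finitely many update polynomials, and chains of dependence have bounded length. Induction along these chains proves uniform convergence.

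For the last assertion, choose the sign of $\delta$ so that $\delta u_0\le0$. If $v=w^2$ with $w$ affine, then $u_0+\delta w^2=\delta(w-\beta)(w+\beta)$, where $\beta=\sqrt{-u_0/\delta}$. This has rank one, as does an affine update. ∎

A *circuit* is a sequence of gates, each a polynomial in the inputs and earlier gates.

**Lemma 7 (Time Sharing).** *Suppose a circuit with $G$ gates of degree at most $P-1$ maps $n$ points of $[0,1]^d$ to $n$ points of $\mathbb R^d$, where $P\ge2$. For every $\tau\ge n+G$, an ideal network of order $P$ with $2d+1+\lceil G/n\rceil$ units and at most $2\tau$ lags applies this circuit to consecutive batches of $n$ inputs, with delay $\tau$.*

*Proof*: Use $d$ units to copy $x_t$, $d$ output units, and a clock of period $n$. Batch $j$ arrives at times $jn,\dots,jn+n-1$. Compute its gate $g\in\{0,\dots,G-1\}$ at time $(j+1)n+g$ in work unit $\lfloor g/n\rfloor$. Copy its output $i\in\{0,\dots,n-1\}$ to the output units at time $jn+i+\tau$.

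For each unit and each residue of $t$ modulo $n$, there is at most one assigned operation. Its arguments lie at fixed positive lags, all at most $\tau+n$. Multiply each operation by the indicator of its residue, which is a lagged clock value, and sum over residues. This gives a time-invariant update of degree at most $P$. After clock substitution, every chain of dependence stays within one batch. ∎

The next lemma is transposed multipoint evaluation, modified to descend several levels at once.

**Lemma 8 (Multipoint Evaluation).** *Let $n=\rho^J$, where $\rho\ge2$ and $J,s\ge1$. A fixed polynomial $g$ of degree below $n$ can be evaluated at $n$ inputs by at most $n(J+1+\lceil J/s\rceil)$ gates of degree at most $1+s(\rho-1)$.*

*Proof*: Place the inputs $u_1,\dots,u_n$ at the leaves of a complete $\rho$-ary tree. Identify each node with its set $S$ of leaves. For $g(u)=\sum_jg_ju^j$, define
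$$\hat g(z)=\sum_{j<n}g_jz^{n-1-j},\qquad Q_S(z)=\prod_{i\in S}(1-u_iz).$$
Let $R_S$ be the polynomial of degree below $|S|$ whose coefficients, in order, are those of $z^{n-|S|},\dots,z^{n-1}$ in the power series $\hat g/Q_S$. At a leaf, $R_{\{i\}}=g(u_i)$.

For $S'\subset S$ we have $\hat g/Q_{S'}=(\hat g/Q_S)\,Q_{S\setminus S'}$, and the last factor has degree at most $|S|-|S'|$. Therefore
$$R_{S'}\text{ consists of the last }|S'|\text{ coefficients of }R_S\,Q_{S\setminus S'}\bmod z^{|S|}. \tag{4}$$

First compute all $Q_S$ from the leaves upward. Each of the $J$ levels has $n$ nonconstant coefficients, each of degree at most $\rho$ in the coefficients one level below.

Next compute $R$ at the root. With brackets denoting coefficients,
$$R[j]=\hat g[j]-\sum_{l=1}^jQ[l]\,R[j-l],$$
which takes $n$ gates of degree at most two.

Finally use (4) to descend up to $s$ levels at a time. The polynomial $Q_{S\setminus S'}$ is a product of at most $s(\rho-1)$ stored polynomials, namely those of the siblings along the path from $S$ to $S'$. Each coefficient of $R_{S'}$ is thus a single gate of degree at most $1+s(\rho-1)$. There are $\lceil J/s\rceil$ descents, with $n$ gates each. ∎

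Lemma 7 needs large rank. To reach rank one, we implement the same tree with filters.

**Lemma 9 (Rank-One Evaluation).** *Let $n=2^J\ge2$ and $\deg g<n$. The map $(u_t)\mapsto(g(u_t))$ can be computed with added latency $O(n\log n)$ by a clock of period $2n$ and $O(\log n)$ ideal units. Each unit is affine or the square of an affine function, and reads only the clock and earlier units.*

*Proof*: A *stream* of latency $\lambda$ is a sequence $(a_t)$ such that some unit holds $a_t$ at time $t+\lambda$. Call an operation *cheap* if it adds $O(1)$ units of the stated kind and $O(n)$ latency. The following operations are cheap.

- Filters $\sum_{|j|\le n}w_ja_{t+j}$, and sums of streams, use one affine unit.
- Pointwise products use $4ab=(a+b)^2-(a-b)^2$.
- Fixed $2n$-periodic streams, including zero-one masks, are read from the clock.

Lags align streams of different latencies. A complex stream is a pair of real streams.

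Fix $m\mid n$ and divide time into aligned blocks of length $m$. We show that three blockwise operations are cheap.

*Multiplication by a fixed Toeplitz matrix.* Keep only the even blocks, apply the corresponding filter with taps $|j|<m$, and keep the even blocks again. No tap connects two different even blocks. Do the same for the odd blocks and add.

*The discrete Fourier transform and its inverse.* Bluestein's (1970) identity
$$\zeta^{2jl}=\zeta^{l^2}\zeta^{-(l-j)^2}\zeta^{j^2},\qquad \zeta=e^{\pm\pi i/m},$$
writes each as a Toeplitz matrix between two diagonal matrices.

*Multiplication of two polynomials modulo $z^m$.* This product is the average of the products modulo $z^m-1$ and $z^m+1$. Each of these is computed by diagonal scalings, Fourier transforms and a pointwise product.

Now follow Lemma 8 with $\rho=2$ and $s=1$. At each level, store the coefficients of $A_S=(Q_S-1)/z$ in the block of times $S$. At the leaves this stream is $-u_t$. A node with children $S',S''$ satisfies
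$$A_S=A_{S'}+A_{S''}+zA_{S'}A_{S''}.$$
Masks and shifts extract the two half-blocks and pad them with zeros, so each upward level is cheap. Each downward level is cheap in the same way, by (4).

At the root put $v=1-Q$, which has zero constant term. Then
$$R=\hat g\prod_{j=0}^{J-1}\big(1+v^{2^j}\big)\bmod z^n,$$
which takes $O(J)$ cheap operations. The whole computation therefore takes $O(J)$ cheap operations. ∎

The reduction to one variable uses Kolmogorov's (1957) idea of shifted grids.

**Lemma 10 (Superposition).** *Let $f\in\mathcal F_1$, $m\ge2$ and $M=(m+1)^d$. There is a formula with at most $C$ affine operations, products and evaluations of univariate functions that approximates $f$ within $C/m$. These functions have supremum norm and Lipschitz constant at most $3M$. The bound persists if each input and operation has absolute error at most $\gamma=c/(mM)$, and all univariate arguments then lie in $[-1,2]$.*

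*Proof*: Let $\psi_j(u)=(1-|mu-j|)_+$ for $0\le j\le m$. For $e\in\{0,1,2\}$, put $w_e=\sum_{j\equiv e\ (3)}\psi_j$. Choose a $3m$-Lipschitz function $a_e:[0,1]\to[0,m]$ that equals $j$ on the support of $\psi_j$ whenever $j\equiv e\pmod 3$.

The map $\kappa(j)=M^{-1}\sum_i(m+1)^{i-1}j_i$ sends $\{0,\dots,m\}^d$ to distinct multiples of $1/M$ in $[0,1]$. Let $\Gamma$ be the piecewise-linear interpolant with $\Gamma(\kappa(j))=f(j/m)$. Its components are $2M$-Lipschitz. Extend all these univariate functions by constants. Then
$$
\sum_{e\in\{0,1,2\}^d}\Big(\prod_iw_{e_i}(x_i)\Big)\,\Gamma\Big(\kappa\big(a_{e_1}(x_1),\dots,a_{e_d}(x_d)\big)\Big)
=\sum_j\Big(\prod_i\psi_{j_i}(x_i)\Big)f(j/m),
$$
because each residue class $e$ contains at most one $j$ with nonzero weight. The right side is within $d/m$ of $f(x)$.

With errors of size $\gamma$, the values of $w_e$ and $a_e$ change by $O(m\gamma)$. The coefficients of $\kappa$ sum to at most $1/m$, so the argument of $\Gamma$ changes by $O(\gamma)$. The total change is at most $CM\gamma$. ∎

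**Proof of Theorem 1.** By Lemma 6 it suffices to construct ideal networks with half the stated error.

For (a) and (b), apply Lemma 10 with $m=\lceil C/\varepsilon\rceil$. Jackson's theorem replaces its univariate functions, within $\gamma$, by polynomials of degree below $n_0=\lceil Cm^{2d+1}\rceil$.

For (a), let $n$ be the least power of two with $n\ge n_0$. Copy the input into $d$ units and apply Lemma 9 to each polynomial. The remaining operations are cheap. The width is $O(\log n)$ and the latency is $O(n\log n)$. Finally, $d$ output units read the result at the lag that makes the total delay $\tau$. All lags are at most $\tau+2n\le2\tau$.

For (b), the case $P=2$ follows from (a). For $P\ge3$, take $\rho=P-1$, $s=1$, and the least $J\ge1$ with $n=\rho^J\ge n_0$. By Lemma 8, the formula can be evaluated at $n$ points with $G\le CnJ$ gates of degree at most $P-1$. Here $J\le C(1+\log(1/\varepsilon)/\log P)$ and $n+G\le(P/\varepsilon)^C$. Apply Lemma 7.

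For (c), approximate $f$ by a polynomial of degree below $n=\rho^J$ and apply Lemmas 8 and 7. The width is $3+(J+1+\lceil J/s\rceil)$, and $n+G\le Hn$.

For (d), put $\rho=1+\lfloor P/(dJ)\rfloor\ge P/H$. For $1\le i\le d$ and $0\le j<J$, let a unit hold $x_{t,i}^{\rho^j}$ at time $t+j$. For $j\ge1$ it raises the preceding unit to the power $\rho$, and $\rho\le P$ when $J\ge2$.

Expanding exponents in base $\rho$ writes every monomial of degree below $\rho^J$ in each variable as a product of at most $dJ(\rho-1)\le P$ stored values. Hence $d$ output units can evaluate the Jackson polynomial at any delay $\tau\ge J$. The error is at most $C\rho^{-kJ}\le C(H/P)^{kJ}$. ∎

### A.2 Proof of the Finite-Precision Upper Bound

We replace the product tree by sorting. Ajtai, Komlós and Szemerédi (1983) construct comparator networks that sort $2n$ numbers in $\ell=O(\log n)$ layers. We soften their comparators as in Petersen et al. (2021).

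**Lemma 11 (Stable Evaluation).** *Let $g$ on $[0,1]$ have supremum norm and Lipschitz constant at most $\Lambda\ge1$, and let $n$ be sufficiently large. There is a circuit with $O(n\log n)$ gates that evaluates $g$ at any $n$ points within $O(\Lambda/n)$. Each gate is a polynomial of degree at most two or $\sigma$ of an affine function, with coefficients polynomially bounded in $n\Lambda$. The bound holds even if every gate errs by up to $1/K$, where $K=\ell n^2$.*

*Proof*: Give the input keys $u_1,\dots,u_n$ weights $D_i=0$. Append keys $u_{n+j}=j/n$ with weights $D_{n+j}=g(j/n)-g((j-1)/n)$, for $1\le j\le n$.

At a comparator with computed keys $a,b$, form $\theta=\sigma(K(a-b))$ and apply
$$\begin{pmatrix}1-\theta&\theta\\ \theta&1-\theta\end{pmatrix}$$
to both the keys and the weights. Let $S$ be the product of all layers, a doubly stochastic matrix. Take prefix sums of the resulting weights, pass them through the layers in reverse order, and add $g(0)$. This computes
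$$g(0)\mathbf 1+S^\top USD,\qquad U_{pp'}=\mathbf 1[p'\le p]. \tag{5}$$

We define $S$ by the exact values of $\theta$ at the computed keys. Relative to these matrices, gate errors add $O(1/K)$ to the keys and $O(\Lambda/K)$ to the other values in each layer, since those values stay $O(\Lambda)$. Each layer is nonexpansive in the maximum norm, and $U$ has norm $2n$. The computed result is thus within $O(n\ell\Lambda/K)=O(\Lambda/n)$ of (5).

A soft comparator differs from an exact one by at most $|a-b|\,\sigma(-K|a-b|)\le1/K$. Exact comparators are nonexpansive. The final keys are therefore within $O(\ell/K)$ of the sorted keys $u^*_1\le\dots\le u^*_{2n}$.

Now regard the layers as transition matrices for a particle that starts on wire $i$ and ends on wire $p(i)$. In one layer, the expected absolute change in the key on its wire is at most
$$2\theta(1-\theta)|a-b|+O(1/K)=O(1/K).$$
Hence $\mathbb E\,|u^*_{p(i)}-u_i|=O(\ell/K)=O(n^{-2})$.

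For independent particles, $(S^\top US)_{ij}=\Pr[p(j)\le p(i)]$. If $|u_i-u_j|\ge1/n$, Markov's inequality shows that this probability is within $O(1/n)$ of $\mathbf 1[u_j\le u_i]$. At most two appended keys are closer than $1/n$ to $u_i$, and every weight has size at most $\Lambda/n$. The weights telescope, so entry $i\le n$ of (5) is within $O(\Lambda/n)$ of $g(u_i)$. ∎

**Proof of Theorem 5(b).** Combine Lemmas 10 and 11, rescaling $[-1,2]$ to $[0,1]$ and taking $n$ polynomial in $1/\varepsilon$. We obtain a circuit with $O(n\log n)$ gates that evaluates $f$ at $n$ points within $\varepsilon$. Its coefficients and values are at most $n^{C_1}$, and it tolerates errors $n^{-C_1}$ in all inputs and gates.

Schedule this circuit as in Lemma 7. Store sigmoid gates directly. Store every other value $v$, including inputs and outputs, as $h=\sigma(\delta v)$, and decode it as $(4h-2)/\delta$. Without perturbations, the decoded value is $v+O(\delta^2|v|^3)$. Each scheduled preactivation has degree at most two, so multiplication by the clock gives order three.

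For the clock use
$$c_t=\sigma\big(4\ln(1/\eta)\,(c_{t-n}-\tfrac12)\big),$$
with zero-one initial values. If $\eta\le1/8$, induction shows that the perturbed clock always lies within $2\eta$ of its intended value.

Initialize the other units at $1/2$. All hidden values lie in $[-1,2]$, so every scheduled preactivation, whether selected or not, is bounded by $(n/\delta)^{C}$. The clock errors and the perturbations therefore change each decoded gate by at most $\eta(n/\delta)^{C_2}$. By induction over the gates of a batch, each gate errs by at most
$$O(\delta^2n^{3C_1})+\eta\,(n/\delta)^{C_2}.$$
Choose $\delta=n^{-C_3}$ and then $\eta=n^{-C_4}$ so that this is at most $n^{-C_1}$.

All coefficients are polynomial in $n$. Giving each monomial its own path in the tensor train keeps the core entries polynomial as well. The width is $O(\log n)$, and every delay $\tau\ge Cn\log n$ is allowed. ∎
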